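\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\type}{\operatorname{type}}
\newcommand{\tw}{\operatorname{tw}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Calibrating deterministic predictive distributions with few atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantile matching compresses a conformal predictive distribution built from $n-1$ calibration scores to $K$ atoms, and keeps the law of its probability integral transform (PIT) within $1/K+1/n$ of uniform. We study how far this can be improved by deterministic rules that treat the calibration scores symmetrically, for exchangeable and almost surely distinct scores. For real-valued scores we find the optimal worst-case deviation with $K$ atoms exactly. It tends to $1/(2K)$ as $n\to\infty$. Mixtures of $K$ copies of a bounded kernel, and $K$-parameter families definable in an o-minimal structure, cannot go below $1/(2K+1)$, even for i.i.d.\ scores with a smooth density. This barrier disappears when the scores lie in a known set of $L$ points. We construct a rule with $K\ge2$ atoms whose deviation is $O((\log^*L)^2(\log n)^3\,n^{-1+1/K})$, where $\log^*$ is the iterated logarithm. Thus $O(\log n)$ atoms attain the conformal rate $1/n$ up to these logarithmic factors. The power of $n$ is optimal for $K=2$ when $L\ge3n$, and some dependence on $L$ is unavoidable. The construction is an existence proof, and we do not claim an efficient algorithm.
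\end{abstract}

\section{Introduction}

The standard check of a probabilistic forecast is that its probability integral transform (PIT) is uniformly distributed \citep{gbr}. Conformal prediction \citep{vovk} provides such guarantees in finite samples and needs only exchangeability. In particular, conformal predictive distributions \citep{lspm,split} have an exactly uniform PIT. To achieve this they use one atom for each of the $N$ calibration scores, together with an auxiliary random variable.

\citet{tudor} dispense with both features in order to recover predictive densities. Their method, \emph{quantile matching}, keeps $K$ atoms and does not randomize. A density is then obtained by finite differences or by kernel smoothing. Write $n=N+1$. They prove that the Kolmogorov distance between the law of the PIT and the uniform law is at most $1/K+1/n$ (their Theorem~6), and at most $\varepsilon+3/(2K)+1/n$ after smoothing with tolerance $\varepsilon$ (their Corollary~3). These are the best guarantees we know for deterministic distributions of this size. The term $1/K$ dominates in practice: their largest experiment has $K=100$ and $N=275{,}043$.

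In this article we ask whether the term $1/K$ belongs to the method or to the problem. Another rule might choose different atoms and weights, replace the atoms by kernels, or use a different parametric family. It might even use the calibration scores themselves as a substitute for the missing random variable. The answer turns out to depend on the set in which the scores take their values. On the real line, the term can be halved and essentially no more. On a finite set, even one whose size is a tall tower of exponentials, the number of atoms needed for a deviation close to $1/n$ drops from nearly linear in $n$ to logarithmic.

Our contributions are listed below. All of them concern deterministic rules that ignore the order of the calibration scores, and exchangeable scores that are almost surely distinct.
\begin{itemize}
\item For real-valued scores, we determine the optimal worst-case deviation with $K$ atoms for every $K$ and $n$. It is at least $1/(2K)$ and is attained by a centered form of quantile matching (Theorem~\ref{thm:atoms}).
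\item For real-valued scores, mixtures of $K$ bounded kernels and o-minimal families with $K$ parameters have worst-case deviation at least $1/(2K+1)$, whatever the sample size (Theorem~\ref{thm:smooth}).
\item For scores in a known set of $L$ points, $K\ge2$ atoms suffice for deviation $O((\log^*L)^2(\log n)^3n^{-1+1/K})$. When $K\ge2\log_2n+4$, the rule can also be kept within $O(1/K+1/n)$ of the empirical distribution function (Theorem~\ref{thm:finite}).
\item For two atoms and $L\ge3N$, the rate $n^{-1/2}$ cannot be improved. For $\lceil2\log_2n\rceil+4$ atoms, the optimal deviation lies between $\min\{\log^*L,n\}/n$ and $(\log^*L)^2/n$, up to powers of $\log n$ (Theorem~\ref{thm:finitelower} and Corollary~\ref{cor:logstar}).
\end{itemize}

Section~\ref{sec:rules} reformulates the problem in terms of leave-one-out PIT values. Section~\ref{sec:real} treats real-valued scores. Section~\ref{sec:types} collects two combinatorial tools, whose proofs are in the appendix. Section~\ref{sec:finite} constructs the rule for a finite domain, and Section~\ref{sec:finitelower} gives the corresponding lower bounds. The closest earlier techniques are discussed where they are used.

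\section{Deterministic rules and leave-one-out transforms}\label{sec:rules}

Throughout, $n=N+1\ge2$, and $C,c$ denote positive absolute constants. The score domain $\D$ is either $\R$ or a finite subset of $\R$ with at least $n$ points. An $s$-set is a subset of $\D$ with $s$ elements. We write $A-x$ for $A\setminus\{x\}$.

\begin{definition}[Rule]
A \emph{rule} on $\D$ assigns a distribution function $G_S$ on $\R$ to every $N$-set $S$, in such a way that $(S,y)\mapsto G_S(y)$ is Borel. The rule \emph{has $K$ atoms} if every $G_S$ is supported on at most $K$ points.
\end{definition}

Let $\hat y$ be a point predictor fitted on separate data, which we regard as fixed. Let $E_i=Y_i-\hat y(X_i)$ be the residual scores, where $i=n$ is the test point, and put $S=\{E_1,\dots,E_N\}$. The predictive distribution is $y\mapsto G_S(y-\hat y(X_n))$, and its PIT is $G_S(E_n)$. With this score, quantile matching and its smoothed versions are rules. So is the empirical distribution function $F_S$ of $S$, which is the crisp conformal predictive distribution of \citet{split}. We write $S_{(1)}<\dots<S_{(N)}$ for the elements of $S$.

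\begin{definition}[Deviation]
The \emph{deviation} of a rule under a law of the scores is
\[
\sup_{u\in[0,1]}\bigl|\prob(G_S(E_n)\le u)-u\bigr|.
\]
We write $\Delta(G)$ for its supremum over all exchangeable laws of almost surely distinct scores in $\D$. For $\D=\R$, we write $\Delta_{\rm iid}(G)\le\Delta(G)$ for its supremum over i.i.d.\ scores with a compactly supported $C^\infty$ density.
\end{definition}

For an $n$-set $T=\{x_1<\dots<x_n\}$ and a vector $v\in[0,1]^n$, define
\[
v(T)=\bigl(G_{T-x_i}(x_i)\bigr)_{i=1}^n,\qquad
\disc(v)=\sup_{u\in[0,1]}\Bigl|\frac{\#\{i:v_i\le u\}}{n}-u\Bigr|.
\]

\begin{lemma}\label{lem:loo}
Every rule satisfies $\Delta(G)=\sup_T\disc(v(T))$. Moreover, if $\disc(v)\le\delta$, then at most $n\delta$ entries of $v$ equal $0$, at most $n\delta$ entries equal $1$, and at most $n(2\delta+\lambda)$ entries lie in any interval of length $\lambda\ge0$.
\end{lemma}
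\begin{proof}
Given the set $T$ of all $n$ scores, the test score is uniform on $T$. The law of the PIT is therefore a mixture of the empirical laws of the vectors $v(T)$, which gives one inequality. A uniformly random ordering of a fixed $T$ is exchangeable, which gives the other. For the last claim, apply the definition of $\disc$ at $0$, just below $1$, and at the two ends of the interval, taking a left limit at the lower end.
\end{proof}

In particular, $\Delta(G)\ge1/(2n)$ for every rule. Quantile matching gives PIT $1$ to the $\lfloor n/K\rfloor$ largest elements of every $T$, so its deviation is at least $1/K-1/n$ on every domain.

\begin{remark}[The role of determinism]
With an independent $\tau\sim\mathrm{Unif}[0,1]$, two atoms already give deviation $1/n$: let $G_S=(1+(n-2)\tau)/n$ on $[S_{(1)},S_{(N)})$. The order of the calibration scores can serve as a source of randomness too. Our definition excludes both devices, and quantile matching uses neither. Allowing a rule to depend on the features would not affect our lower bounds, since the features may be constant.
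\end{remark}

\section{Real-valued scores: the limit of quantile matching}\label{sec:real}

In this section $\D=\R$. Let $j$ be the smallest integer such that
\begin{equation}\label{eq:j}
j\ge2\quad\text{and}\quad (K-1)j+2\lfloor j/2\rfloor\ge n,
\end{equation}
and put $\delta_{K,n}=j/(2n)$. The second left-hand side in \eqref{eq:j} is $Kj$ or $Kj-1$. Hence $\delta_{K,n}=1/n$ if $2K\ge n$, and otherwise
\[
\frac1{2K}\le\delta_{K,n}\le\frac1{2K}+\frac1{2n}.
\]

\begin{theorem}\label{thm:atoms}
Every rule on $\R$ with $K$ atoms satisfies $\Delta_{\rm iid}(G)\ge\delta_{K,n}$. There is a rule with $K$ atoms for which $\Delta(G)=\delta_{K,n}$.
\end{theorem}

Almost the same bound holds for much richer classes of distributions.

\begin{definition}[Kernel mixtures and parametric families]\label{def:classes}
Let $\mathcal H$ be a tight family of distribution functions whose densities are bounded by a common constant. A \emph{$K$-mixture} over $\mathcal H$ is a convex combination of at most $K$ distributions, each of which is a point mass or has distribution function $H((y-\mu)/\sigma)$ with $H\in\mathcal H$, $\mu\in\R$ and $\sigma>0$.

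A family $\mathcal G$ of distribution functions has \emph{dimension at most $K$} if the sets $\{(y,u):G(y)\le u\}$, $G\in\mathcal G$, cut out $O(m^K)$ different subsets of any $m$ points of $\R^2$, uniformly in the points.
\end{definition}

The weights, locations and bandwidths of a $K$-mixture are unrestricted. The definition covers histograms with $K$ bins and Epanechnikov smoothing of $K$ atoms, which are the two density constructions that \citet{tudor} apply to quantile matching. It also covers mixtures of $K$ arbitrary log-concave densities, because the standardized log-concave densities are tight and uniformly bounded.

By \citet[Theorem~1.1]{adhms}, a family $(G_\theta)_{\theta\in\R^K}$ has dimension at most $K$ whenever the relation $G_\theta(y)\le u$ is definable in an o-minimal structure on $\R$. This includes every family given by a fixed formula in arithmetic operations, $\exp$, $\log$ and $\max$ \citep{wilkie}, such as a monotone neural network with $K$ weights and logistic or ReLU activations.

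\begin{theorem}\label{thm:smooth}
Suppose that a rule on $\R$ takes its values in the $K$-mixtures over a fixed $\mathcal H$, or in a fixed family of dimension at most $K$. Then
\[
\Delta_{\rm iid}(G)\ge\max\Bigl\{\frac1{2K+1},\frac1n\Bigr\}.
\]
\end{theorem}

\subsection*{Reduction to ranks}

The proofs use Ramsey's theorem to find scores on which an arbitrary rule acts through ranks alone. This device is classical in complexity theory \citep{msm} and appears in private learning \citep{almm}. A similar reduction is used for online conformal prediction by \citet{gbm}. Our task is then to show that a rule with $K$ atoms, components or parameters can separate the ranks in at most $K$ places.

\begin{lemma}\label{lem:ramsey}
For every rule on $\R$ there are a sequence $0<y_1<y_2<\cdots$ with $y_{m+1}/y_m\to\infty$ and a vector $v\in[0,1]^n$ with the following properties.
\begin{enumerate}
\item As $T$ ranges over $n$-subsets of the sequence, $v(T)\to v$ when $\min T\to\infty$.
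\item $v_1\le\dots\le v_n=1$.
\item $\Delta_{\rm iid}(G)\ge\disc(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f(x_1,\dots,x_n)=G_{\{x_1,\dots,x_N\}}(x_n)$ when the coordinates are distinct, and $f=0$ otherwise. Choose independent points $z_m$ uniformly from $[2^{m^2},2^{m^2+1}]$. Almost surely, every $n$-tuple of distinct $z_m$ is a Lebesgue point of $f$. Fix such a realization.

Ramsey's theorem states that every finite coloring of the $n$-subsets of an infinite set is constant on the $n$-subsets of some infinite subset. It gives nested infinite sets $\mathcal Y_1\supset\mathcal Y_2\supset\cdots$ of points $z_m$ such that all $v(T)$ with $T\subset\mathcal Y_m$ lie in one cube of side $1/m$. An increasing sequence with $y_m\in\mathcal Y_m$ satisfies the first claim.

Take terms
\begin{equation}\label{eq:interlace}
x_1<s_1<x_2<\dots<s_N<x_n
\end{equation}
far along the sequence, and put $S=\{s_1,\dots,s_N\}$. Since $x_i$ has rank $i$ in $S\cup\{x_i\}$, the value $G_S(x_i)$ is as close to $v_i$ as we please. Hence $v$ is non-decreasing. Keeping $S$ fixed and letting $x_n\to\infty$ shows that $v_n=1$.

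Finally, draw each score independently as $y+hW$, where $y$ is uniform on $\{y_m,\dots,y_{2m-1}\}$ and $W$ has a smooth density on $[-1,1]$. With probability at least $1-n^2/m$ the $n$ centers $y$ are distinct. Given their set, the center of the test score then has uniform rank. By the Lebesgue point property, the PIT converges in probability to the value of $f$ at these centers as $h\to0$. If $h=h_m$ is small enough, the law of the PIT therefore converges weakly to the empirical law of $v$ as $m\to\infty$. Evaluating the distribution functions at continuity points of the limit gives the third claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:atoms}]
A distribution function with $K$ atoms takes at most $K$ non-zero values. By \eqref{eq:interlace}, the same holds for $v$. One of these values is $1$, so at most $K-1$ lie in $(0,1)$. Put $t=n\disc(v)$. Lemma~\ref{lem:loo} gives $t\ge1$ and
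\[
n\le(K-1)\lfloor2t\rfloor+2\lfloor t\rfloor.
\]
Thus $\lfloor2t\rfloor$ satisfies \eqref{eq:j}, and $\disc(v)\ge j/(2n)$.

For the upper bound, \eqref{eq:j} allows us to choose integers $1\le r_1\le\dots\le r_K\le N$ such that $r_1\le j/2$, $n-r_K\le j/2$ and $r_{k+1}-r_k\le j$. Define \emph{centered quantile matching} by
\[
G_S(y)=\begin{cases}
0,&y<S_{(r_1)},\\
(r_k+r_{k+1})/(2n),&S_{(r_k)}\le y<S_{(r_{k+1})},\\
1,&y\ge S_{(r_K)}.
\end{cases}
\]
Put $r_0=0$ and $r_{K+1}=n$. For every $T$, the ranks in $(r_k,r_{k+1}]$ receive a common PIT. It lies in $[r_k/n,r_{k+1}/n]$, within $j/(2n)$ of both ends. Hence $\disc(v(T))\le j/(2n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $\mathcal J=\{i\le N:v_i<v_{i+1}\}$. It suffices to prove $|\mathcal J|\le K$. Indeed, $v$ then takes the value $1$ and at most $K$ others, so Lemma~\ref{lem:loo} gives $(2K+1)\disc(v)\ge1$ and $n\disc(v)\ge1$.

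\emph{Mixtures.} Choose $\gamma>0$ smaller than every jump $v_{i+1}-v_i$ with $i\in\mathcal J$. Let $A$ bound the densities in $\mathcal H$. Choose $B$ such that every $H\in\mathcal H$ gives mass less than $\gamma$ to the complement of $[-B,B]$. Far along the sequence, take terms
\[
x_1<x_1'<s_1<x_2<x_2'<\dots<s_N<x_n<x_n',
\]
and put $S=\{s_1,\dots,s_N\}$. For each $i\in\mathcal J$, the interval $I_i=(x_i',x_{i+1}]$ has $G_S$-mass greater than $\gamma$. Hence some component of $G_S$ gives it mass greater than $\gamma$.

Suppose that one component does so for two indices $i<i'$. It is not a point mass, so it has a location $\mu$ and a scale $\sigma$. The interval $[\mu-B\sigma,\mu+B\sigma]$ meets both $I_i$ and $I_{i'}$, and therefore contains $[x_{i+1},x_{i+1}']$. The mass that the component gives to $I_i$ is then at most
\[
\frac{Ax_{i+1}}{\sigma}\le\frac{2AB\,x_{i+1}}{x_{i+1}'-x_{i+1}}.
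\]
This is less than $\gamma$ far enough along the sequence, a contradiction. Thus $|\mathcal J|\le K$.

\emph{Families of dimension at most $K$.} Fix $u_i\in(v_i,v_{i+1})$ for $i\in\mathcal J$. Far along the sequence, take $N$ consecutive blocks of $2m$ terms each. Let $S$ contain one term $s_i$ from each block $i$, in an even position of the block. A term $y$ in an odd position of block $i$ has rank $i$ in $S\cup\{y\}$ if $y<s_i$, and rank $i+1$ otherwise. For $i\in\mathcal J$ we therefore have $G_S(y)\le u_i$ if and only if $y<s_i$. As $S$ varies, the family cuts out at least $m^{|\mathcal J|}$ subsets of these $m|\mathcal J|$ points $(y,u_i)$. Letting $m\to\infty$ gives $|\mathcal J|\le K$.
\end{proof}

\begin{remark}[Sharpness for densities]
Smooth centered quantile matching with a kernel supported on $[-h,h]$, where $h$ is smaller than every gap of $S$. The new PIT of rank $i$ lies between the old values of ranks $i-1$ and $i+1$, read as $0$ and $1$ at the ends. The deviation is thus at most $\delta_{K,n}+1/n$. For mixtures of $K$ Epanechnikov kernels, the optimal deviation consequently lies between $1/(2K+1)$ and $1/(2K)+2/n$.
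\end{remark}

\section{Types of finite sets}\label{sec:types}

From now on $\D$ is finite, with $L\ge n$ points. Put $\tw(0)=1$ and $\tw(k+1)=2^{\tw(k)}$. Let $\nu=\log^*L\ge1$ be the least $k$ with $L\le\tw(k)$. For example, $\nu\le5$ for all $L\le2^{65536}$.

We shall choose the rule at random and require it to work for every data set at once. To keep the dependence on $L$ small, the rule will see a set only through a short description. The description iterates the stepping-up map of \citet{ehr}.

\begin{lemma}\label{lem:types}
There is a map $A\mapsto\type(A)$ on subsets of $\D$ with at most $n$ elements that has the following properties. Here $A=\{x_1<\dots<x_s\}$.
\begin{enumerate}
\item The type of $A$ determines $s$ and, for each $i$, the type of $A-x_i$.
\item For each type, the sets $A$ that yield it after one deletion have at most $(2n)^{2\nu}$ different types.
\item If $\type(A-x_i)=\type(A-x_{i'})$, then $|i-i'|\le\nu$.
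\end{enumerate}
\end{lemma}

Write $A[s]$ for the set of the $s$ smallest elements of $A$. By the first property, the type of $A$ determines the type of $A[s]$. The other two properties give a Bernstein-type bound that holds for all sets simultaneously. Put
\[
\Lambda=10\nu^2\log(2n).
\]

\begin{lemma}\label{lem:lll}
Let $1\le s\le n$, and let $\Omega$ be a finite set. Suppose that each $(s-1)$-set $Q$ is given a probability measure $\pi_Q$ on $\Omega$, depending only on $\type(Q)$. Suppose that each $s$-set $A=\{x_1<\dots<x_s\}$ is given at most $n^2$ lists $(\Omega_1,\dots,\Omega_s)$ of subsets of $\Omega$, depending only on $\type(A)$. Then there are elements $\omega(Q)\in\Omega$, depending only on $\type(Q)$, such that for every $A$ and each of its lists,
\[
\Bigl|\#\{i:\omega(A-x_i)\in\Omega_i\}-\sum_{i}q_i\Bigr|\le\sqrt{2V\Lambda}+\Lambda,
\]
where $q_i=\pi_{A-x_i}(\Omega_i)$ and $V=\sum_iq_i(1-q_i)$.
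\end{lemma}

\section{Corrected quantile matching on a finite domain}\label{sec:finite}

\begin{theorem}\label{thm:finite}
Let $|\D|=L\ge n$ and $K\ge2$.
\begin{enumerate}
\item There is a rule on $\D$ with $K$ atoms, all located at calibration scores, such that
\[
\Delta(G)\le C(\log^*L)^2(\log n)^3\,n^{-1+1/K}.
\]
\item If $K\ge2\log_2n+4$, there is such a rule with
\[
\Delta(G)\le\frac{C(\log^*L)^2(\log n)^3}{n}
\qquad\text{and}\qquad
\sup_{S,y}|G_S(y)-F_S(y)|\le\frac4K+\frac2n.
\]
\end{enumerate}
\end{theorem}

The second part shows that the gain does not come from uninformative forecasts. The rule approximates the crisp conformal distribution to the same order as quantile matching.

By Lemma~\ref{lem:loo}, the problem is a hat-guessing game. Each of $n$ scores sees all the others but not itself, and the $n$ announced PIT values must be nearly equally spaced. Such games were used to derandomize auctions by \citet{aggarwal}. Our players are anonymous, and the answers for one visible set must form a distribution function with few jumps. The closest combinatorial result that we know is due to \citet{pr}. They compress $k$-subsets of a ground set of tower size and then two-color them at random, obtaining balance inside every set that is slightly larger than $k$. We borrow this plan of compression followed by random choice. Our sets have only one extra element, however, and a single random choice would leave an error of square-root size.

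The idea for removing this error is as follows. Give the scores between two consecutive atoms a level that is a pseudo-random function of the visible scores up to the second atom. A score lying above this group sees the whole group, so it can compute the resulting error exactly. It can then fill a deficit by moving the second atom past itself and joining the group. This disturbs the group, because the same visible set also arises when one of its members is held out. If such moves are rare, the new error is smaller than the old one, and scores still further up can correct it in turn. The corrections move an atom and never add one.

\subsection*{Correcting one group}

Fix positive integers $a_1,\dots,a_P$ with sum $n$, and $R\ge1$ such that $a_p\le Ra_{p+1}$ for $p<P$. Put $r_0=0$, $r_p=a_1+\dots+a_p$ and $r_{P+1}=n$. Also put
\[
J=\lceil\log_2n\rceil,\qquad U=\{1/n,2/n,\dots,1\},\qquad D=97J^2R\Lambda+\sqrt{2a_P\Lambda}.
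\]
For $p=1,\dots,P$ in turn, we shall assign to each $N$-set $S$ a \emph{level} $u^p(S)\in U$ and an integer \emph{cut} $c^p(S)\in[r_p,r_{p+1}]$. Both will depend only on the type of $S[r_{p+1}-1]$, so they are defined for every set with at least $r_{p+1}-1$ elements. We start with $c^0=0$.

Suppose that $c^{p-1}$ has been chosen, and let $A=\{x_1<\dots<x_s\}$ with $r_p\le s\le n$. Call the index $i$ \emph{free} if $i>c^{p-1}(A-x_i)$. All indices above $r_p$ are free, and none of the indices up to $r_{p-1}$ is free. For $i\le r_p$ we have $(A-x_i)[r_p-1]=A[r_p]-x_i$, so the type of $A[r_p]$ determines which indices are free. Let $\alpha(A)\le a_p$ be the number of free indices that are at most $r_p$.

\begin{lemma}\label{lem:group}
The functions $u^p$ and $c^p$ and a constant $\mu^p$ can be chosen so that, for every $n$-set $T=\{x_1<\dots<x_n\}$ and every $u\in U\cup\{0\}$,
\[
\Bigl|\#\{i\text{ free}:\ i\le c^p(T-x_i),\ u^p(T-x_i)\le u\}-(\alpha(T)+\mu^p)u\Bigr|\le D.
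\]
Here $0\le\mu^p<a_{p+1}$ for $p<P$, and $\mu^P=0$.
\end{lemma}

\begin{proof}
Assume first that $p<P$ and $a_{p+1}\ge J$. For $0\le t\le J$, put
\[
h=\Bigl\lfloor\frac{a_{p+1}}J\Bigr\rfloor,\quad s_t=r_p+th,\quad M=a_p+a_{p+1},\quad
\eta_t=2^{-t},\quad\lambda_t=\frac{\eta_th}4,\quad\rho=\frac{12\Lambda M}h.
\]
Define $\mu_0=0$ and $\mu_t=(1-\eta_t)\mu_{t-1}+\eta_t(t-\frac12)h$. Then $0\le\mu_t\le th$, and $\mu_J<a_{p+1}$.

We proceed in rounds $t=0,\dots,J$. Round $t$ assigns to each $(s_t-1)$-set $Q$ a decision
\[
(u_t(Q),c_t(Q))\in U\times\{r_p,\dots,s_t\}
\]
that depends only on its type. For an $s_t$-set $A$ and $u\in U\cup\{0\}$, define
\[
Z_t^A(u)=\#\{i\text{ free}:\ i\le c_t(A-x_i),\ u_t(A-x_i)\le u\},\qquad
e_t^A(u)=Z_t^A(u)-(\alpha(A)+\mu_t)u.
\]
We maintain the following invariant. For every $s_t$-set $A$ there is a $\lambda_t$-Lipschitz function $g_t^A$ on $U\cup\{0\}$, depending only on the type of $A$, such that
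\begin{equation}\label{eq:inv}
g_t^A(0)=0\qquad\text{and}\qquad|e_t^A-g_t^A|\le(t+1)\rho.
\end{equation}

\emph{Step 1: random decisions.} In round $0$, let $\pi_Q$ choose a uniform level in $U$ and the cut $r_p$. In round $t\ge1$, define for each $s_{t-1}$-set $B$
\[
\psi^B(u)=\frac12-\frac{(1-\eta_t)\,n}{\eta_th}\bigl(g_{t-1}^B(u)-g_{t-1}^B(u-1/n)\bigr),\qquad u\in U.
\]
Since $\lambda_{t-1}=\eta_th/2$, we have $0\le\psi^B\le1$. Let $\pi_Q$ be the law of the following decision.
\begin{itemize}
\item With probability $1-\eta_t$, keep the previous decision, that of $Q[s_{t-1}-1]$.
\item Otherwise draw a uniform level $u\in U$. Take the cut $s_t$ with probability $\psi^{Q[s_{t-1}]}(u)$, and the cut $s_{t-1}$ with the remaining probability.
\end{itemize}
This law depends only on the type of $Q$.

\emph{Step 2: the mean.} Fix an $s_t$-set $A$ and write $\alpha=\alpha(A)$. Let $I=(u,u']$ have endpoints in $U\cup\{0\}$, and write $Z(I)=Z(u')-Z(u)$. Let $q_i$ be the probability under $\pi_{A-x_i}$ that index $i$ is counted in $Z_t^A(I)$. In round $0$, $q_i=|I|$ for every free $i$.

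For $t\ge1$, put $B=A[s_{t-1}]$. There are $\alpha+(t-1)h$ free indices $i\le s_{t-1}$. For each of them the previous decision is that of $B-x_i$, and a redrawn cut is at least $i$. Hence
\[
q_i=(1-\eta_t)\mathbf 1\{i\text{ is counted in }Z_{t-1}^B(I)\}+\eta_t|I|.
\]
Each of the $h$ indices $i>s_{t-1}$ sees the whole of $B$, in the sense that $(A-x_i)[s_{t-1}]=B$. It is counted only if the cut is $s_t$. Hence
\[
q_i=\frac{\eta_t}{n}\sum_{w\in I\cap U}\psi^B(w).
\]
Summing over $i$ with $I=(0,u]$, the mean count is
\begin{align}
\bar Z(u)&=(1-\eta_t)Z_{t-1}^B(u)+\eta_t\bigl(\alpha+(t-\tfrac12)h\bigr)u-(1-\eta_t)g_{t-1}^B(u)\notag\\
&=(\alpha+\mu_t)u+(1-\eta_t)\bigl(e_{t-1}^B(u)-g_{t-1}^B(u)\bigr).\label{eq:mean}
\end{align}
The Lipschitz part of the previous error has thus been cancelled. In round $0$ we simply have $\bar Z(u)=\alpha u$.

\emph{Step 3: the fluctuation.} Let $t\ge1$. An index counted in $Z_{t-1}^B(I)$ has $1-q_i\le\eta_t$, and every other free index has $q_i\le\eta_t|I|$. There are at most $M$ free indices. By \eqref{eq:inv},
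\[
Z_{t-1}^B(I)\le(\alpha+\mu_{t-1}+\lambda_{t-1})|I|+2t\rho\le M|I|+2t\rho.
\]
Since $2t\eta_t\le1$, it follows that
\[
V=\sum_iq_i(1-q_i)\le\eta_t\bigl(Z_{t-1}^B(I)+M|I|\bigr)\le2\eta_tM|I|+\rho.
\]
The final bound also holds for $t=0$.

Now fix the decisions of round $t$ by Lemma~\ref{lem:lll}, using one list for each interval $I$. In this list, $\Omega_i$ is empty if $i$ is not free, and otherwise consists of the decisions with level in $I$ and cut at least $i$. Put $W=Z_t^A-\bar Z$. Using $\sqrt{4xy}\le x+y$ twice, and then $\rho\ge12\Lambda$, we obtain
\begin{align*}
|W(u')-W(u)|&\le\sqrt{4\eta_tM\Lambda|I|}+\sqrt{2\rho\Lambda}+\Lambda\\
&\le\lambda_t|I|+\frac{4M\Lambda}h+\frac\rho2+2\Lambda\ \le\ \lambda_t|I|+\rho.
\end{align*}
The function $\tilde g(u)=\min_{w\in U\cup\{0\}}\{W(w)+\lambda_t|u-w|\}$ is $\lambda_t$-Lipschitz and satisfies $W-\rho\le\tilde g\le W$. As $W(0)=0$, the function $g_t^A=\tilde g-\tilde g(0)$ satisfies $|W-g_t^A|\le\rho$. It depends only on the type of $A$. Together with \eqref{eq:mean}, this proves \eqref{eq:inv}.

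\emph{Step 4: conclusion.} Let $(u^p,c^p)(S)$ be the decision of $S[s_J-1]$ in round $J$, and let $\mu^p=\mu_J$. The count in the lemma is then $Z_J^{T[s_J]}(u)$. We have $\lambda_J\le1$. Also $h\ge a_{p+1}/(2J)$, so $\rho\le48JR\Lambda$. Hence
\[
|e_J^{T[s_J]}|\le(J+1)\rho+1\le97J^2R\Lambda\le D.
\]

It remains to treat the cases $p=P$ and $a_{p+1}<J$. Here we perform only round $0$ and put $\mu^p=0$. Since $V\le a_p$, Lemma~\ref{lem:lll} bounds the error by $\sqrt{2a_p\Lambda}+\Lambda$. This is at most $D$, because either $p=P$ or $a_p<RJ$.
\end{proof}

\subsection*{Assembling the predictive distribution}

Put $\theta_0=0$ and $\theta_p=r_p+\mu^p$. Then $0=\theta_0<\theta_1<\dots<\theta_P=n$. Algorithm~\ref{alg} maps the level of group $p$ into the interval $(\theta_{p-1}/n,\theta_p/n]$.

\begin{algorithm}[ht]
\caption{Corrected Quantile Matching}\label{alg}
\begin{algorithmic}[0]
\State \textbf{Input:} Calibration scores $S$, a point $y\in\R$, and the functions $u^p,c^p$ of Lemma~\ref{lem:group}.
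\State \textbf{Algorithm:} Compute the rank $i=1+\#\{s\in S:s\le y\}$.
\State Find the least $p$ with $i\le c^p(S)$.
\State Compute the provisional value $z=\bigl(\theta_{p-1}+(\theta_p-\theta_{p-1})u^p(S)\bigr)/n$.
\State \textbf{Output:} $G_S(y)=0$ if $i=1$, $G_S(y)=1$ if $i=n$, and $G_S(y)=z$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:assemble}
Algorithm~\ref{alg} defines a rule with $P+1$ atoms, all located at calibration scores, such that
\[
\Delta(G)\le\frac{2D+2}n\qquad\text{and}\qquad\sup_{S,y}|G_S(y)-F_S(y)|\le\frac2n\max_pa_p.
\]
\end{proposition}
\begin{proof}
The cuts are non-decreasing in $p$, and $c^P=n$. Hence $G_S$ is a distribution function. It can jump only at $S_{(1)}$, at $S_{(N)}$, and at $S_{(c^p(S))}$ for $p<P$.

Fix $T$, and let $b_p=\#\{i:i\le c^p(T-x_i)\}$. For group $p$ we have $\alpha(T)=r_p-b_{p-1}$. The indices that the algorithm assigns to this group are exactly the free ones with $i\le c^p(T-x_i)$. Let $u\in U\cup\{0\}$ and $\theta=\theta_{p-1}+(\theta_p-\theta_{p-1})u$. By Lemma~\ref{lem:group}, the number of provisional values that are at most $\theta/n$ equals
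\[
b_{p-1}+(\theta_p-b_{p-1})u+e=\theta+(1-u)(b_{p-1}-\theta_{p-1})+e,\qquad|e|\le D.
\]
Taking $u=1$ gives $|b_p-\theta_p|\le D$ for every $p$, so the errors do not accumulate over the groups. The count therefore differs from $\theta$ by at most $2D$. Consecutive thresholds $\theta$ are at most $1$ apart. Replacing the first and last provisional values by $0$ and $1$ changes each count by at most $1$. Thus $n\disc(v(T))\le2D+2$.

Finally, if rank $i$ is assigned to group $p$, then $r_{p-1}<i\le r_{p+1}$. Both $z$ and $F_S(y)=(i-1)/N$ then lie in $[r_{p-1}/n,r_{p+1}/n]$. For $i=1$ and $i=n$ the two distribution functions agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We only have to choose the group sizes. Write $m_p=n-r_p$, so that $a_p=m_{p-1}-m_p$.

For the first part, let $q=\lceil n^{1/K}\rceil\ge2$. Starting from $m_0=n$, put $m_p=\lceil m_{p-1}/q\rceil$ as long as $m_{p-1}>q^2$. Otherwise put $m_p=0$ and stop with $P=p$. Since $n/q^{K-2}\le q^2$, we have $P\le K-1$ and $a_P\le q^2$. Moreover $a_{p+1}\ge m_p/3$, so $a_p\le qm_p\le3qa_{p+1}$. With $R=3q$ we obtain $D\le Cn^{1/K}J^2\Lambda$.

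For the second part, let $\bar a=\lceil2n/K\rceil$ and $a_p=\min\{\bar a,\lceil m_{p-1}/2\rceil\}$, until $m_p=0$. At most $K/2$ groups have size $\bar a$. Each of the others replaces $m_{p-1}$ by $\lfloor m_{p-1}/2\rfloor$, which can happen at most $\log_2n+1$ times. Hence $P+1\le K$. Also $a_P=1$. For $p<P$ we have $a_p\le m_p+1\le3\lceil m_p/2\rceil$ and $a_p\le\bar a$, so $a_p\le3a_{p+1}$. With $R=3$ we obtain $D\le CJ^2\Lambda$.

In both cases Proposition~\ref{prop:assemble} gives the result.
\end{proof}

The guarantee transfers to real-valued scores that can be told apart at a finite resolution.

\begin{corollary}
Fix $L\ge n$ disjoint bounded intervals of the form $[a,b)$, and let $K\ge2$. There is a rule on $\R$ with $K$ atoms whose deviation, under any exchangeable law of distinct scores, is at most
\[
C(\log^*L)^2(\log n)^3\,n^{-1+1/K}+\prob(\text{the scores do not lie in $n$ different intervals of the family}).
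\]
\end{corollary}
\begin{proof}
Round each score down to the left endpoint of its interval, and apply Theorem~\ref{thm:finite} to the set of these endpoints. Output any point mass when this does not produce $N$ distinct calibration scores. The event that all $n$ scores lie in different intervals is symmetric, so conditioning on it preserves exchangeability. On this event, rounding the test score does not change the PIT.
\end{proof}

\section{Lower bounds on a finite domain}\label{sec:finitelower}

We now show that the exponent in Theorem~\ref{thm:finite} is correct for two atoms, and that the dependence on $L$ cannot be removed.

\begin{theorem}\label{thm:finitelower}
Let $|\D|=L\ge n$, and let $G$ be a rule on $\D$ with $K$ atoms.
\begin{enumerate}
\item If $K=2$ and $L\ge3N$, then $\Delta(G)\ge(32n)^{-1/2}$.
\item If $t\in\{1,\dots,n\}$ and $\log^*L\ge2t+\log^*n+C$, then $\Delta(G)\ge\dfrac{t}{4(K+1)n}$.
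\end{enumerate}
\end{theorem}
\begin{proof}
The first part uses the standard commutation relation between the up and down operators on subsets. Each $G_S$ takes at most one value in $(0,1)$. Put $f(S)=-1/2$ if there is such a value and it exceeds $1/2$, and $f(S)=1/2$ otherwise. For $n$-sets $T$ and $(N-1)$-sets $Q$, define
\[
f^+(T)=\sum_{x\in T}f(T-x),\qquad f^-(Q)=\sum_{x\in\D\setminus Q}f(Q\cup\{x\}).
\]
Expand $\sum_Tf^+(T)^2$ and $\sum_Qf^-(Q)^2$. They have the same off-diagonal terms, one for each ordered pair of $N$-sets that differ by one exchange. Each $f(S)^2=1/4$ occurs $L-N$ times in the first sum and $N$ times in the second. Hence
\[
\sum_Tf^+(T)^2\ge\frac{L-2N}4\binom LN=\frac{n(L-2N)}{4(L-N)}\binom Ln\ge\frac n8\binom Ln.
\]
Some $T$ therefore has $|f^+(T)|\ge\sqrt{n/8}$. The quantity $\#\{i:v(T)_i\le1/2\}-n/2$ can exceed $f^+(T)$ only through entries equal to $0$, and fall short of it only through entries equal to $1$. By Lemma~\ref{lem:loo}, the two differ by at most $n\Delta(G)$. Thus $\sqrt{n/8}\le2n\Delta(G)$.

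For the second part we may assume $t\ge2$, since $\Delta(G)\ge1/(2n)$. Let $B$ consist of the $n-t$ smallest points of $\D$. Color each $t$-set $X=\{x_1<\dots<x_t\}\subset\D\setminus B$ by the vector
\[
\bigl(\lfloor nG_{B\cup(X-x_i)}(x_i)\rfloor\bigr)_{i=1}^t.
\]
This uses at most $q=(n+1)^n$ colors. Let $R_k$ be the least size of a ground set that forces a monochromatic set of $2t-1$ points in every $q$-coloring of its $k$-subsets. We have $R_1\le2nq$, and the recursion of \citet{er} gives $R_k\le q^{R_{k-1}^k}$. Each step adds at most two exponentials, so $\log^*(n+R_t)<2t+\log^*n+C$ for a suitable $C$.

There is therefore a monochromatic set $x_1<s_1<\dots<s_{t-1}<x_t$. With $S=B\cup\{s_1,\dots,s_{t-1}\}$, its color is $(\lfloor nG_S(x_i)\rfloor)_{i=1}^t$. Since $G_S$ takes at most $K+1$ values, at least $t/(K+1)$ entries of the color coincide. For $T=B\cup\{x_1,\dots,x_t\}$, that many entries of $v(T)$ lie in an interval of length $1/n$. Lemma~\ref{lem:loo} gives
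\[
\frac t{K+1}\le2n\Delta(G)+1\le4n\Delta(G).\qedhere
\]
\end{proof}

Taking $t=n$ shows that a deviation of order $1/K$ returns once $L$ is a tower of height about $2n$. With logarithmically many atoms, we obtain bounds for every $L$.

\begin{corollary}\label{cor:logstar}
Let $|\D|=L\ge n$ and $K=\lceil2\log_2n\rceil+4$. The infimum over rules on $\D$ with $K$ atoms satisfies
\[
\frac{c\min\{\log^*L,\,n\}}{n\log n}\le\inf_G\Delta(G)\le\frac{C(\log^*L)^2(\log n)^3}{n}.
\]
\end{corollary}
\begin{proof}
The upper bound is the second part of Theorem~\ref{thm:finite}. If $\log^*L$ exceeds a large constant multiple of $\log n$, apply Theorem~\ref{thm:finitelower} with $t=\min\{n,\lfloor(\log^*L)/4\rfloor\}$. Otherwise use $\Delta(G)\ge1/(2n)$.
\end{proof}

\begin{remark}[What remains open]
We do not know whether the exponent $-1+1/K$ is optimal for fixed $K\ge3$, or which power of $\log^*L$ is correct in Corollary~\ref{cor:logstar}. The rule of Theorem~\ref{thm:finite} is a very large look-up table, and its constants are too large for practical sample sizes. Moving its atoms slightly to the left and smoothing them with a small bandwidth gives densities with the same PIT on $\D$, but we make no claim about the accuracy of those densities.
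\end{remark}

\appendix
\section{Proofs for types of finite sets}

\begin{proof}[Proof of Lemma~\ref{lem:types}]
Embed $\D$ in $\{0,\dots,\tw(\nu)-1\}$, preserving order. We define types on this larger set by induction on $\nu\ge0$. For $\nu=0$ the ground set is a single point. We put $\type_0(A)=A$, and the three claims are immediate.

Let $\nu\ge1$ and $A=\{x_1<\dots<x_s\}$. For $i<s$, let $d_i\in\{0,\dots,\tw(\nu-1)-1\}$ be the position of the highest binary digit in which $x_i$ and $x_{i+1}$ differ. Let $\partial A$ be the \emph{set} of values of the sequence $d=(d_i)$. The \emph{pattern} of $A$ is the sequence of ranks of the $d_i$ in $\partial A$. Define
\[
\type_\nu(A)=\bigl(s,\ \text{pattern of }A,\ \type_{\nu-1}(\partial A)\bigr).
\]
The case $s\le1$ is trivial, so let $s\ge2$. For $1<i<s$, the number $x_i$ has digit $1$ in position $d_{i-1}$ and digit $0$ in position $d_i$, so $d_{i-1}\ne d_i$. The highest digit in which $x_{i-1}$ and $x_{i+1}$ differ is then $\max\{d_{i-1},d_i\}$. Deleting $x_i$ from $A$ therefore deletes exactly one entry of $d$. This is the smaller of $d_{i-1}$ and $d_i$, or the only one of them that exists when $i\in\{1,s\}$.

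\emph{First claim.} The pattern and $i$ determine which entry is deleted, and hence the new pattern. They also determine whether $\partial A$ loses an element and, if so, its rank. Now apply the induction hypothesis.

\emph{Second claim.} The pattern of $A$ arises from that of $A-x_i$ by inserting one entry. There are at most $n$ choices for its position and at most $2n$ for its relative value. The set $\partial A$ equals $\partial(A-x_i)$ or has one more element. The number of possible types is thus at most
\[
2n^2\bigl((2n)^{2(\nu-1)}+1\bigr)\le(2n)^{2\nu}.
\]

\emph{Third claim.} Suppose that $i<i'$ and that $A-x_i$ and $A-x_{i'}$ have the same type. Let $a\le b$ be the positions of the entries deleted from $d$. Then $i'-i\le b-a+1$, so we may assume $a<b$. Since the two patterns agree, there is a strictly increasing map $\phi$ on $\partial(A-x_{i'})$ such that
\[
\phi(d_k)=d_{k+1}\quad(a\le k<b),\qquad\phi(d_k)=d_k\quad(k<a\text{ or }k>b).
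\]
As $d_a\ne d_{a+1}$, the entries $d_a,\dots,d_b$ are strictly monotone. The value $d_a$ does not occur outside these positions, because $\phi(d_a)\ne d_a$. Neither does $d_b$, since otherwise $\phi(d_b)=d_b=\phi(d_{b-1})$. Consequently,
\[
\partial(A-x_i)=\partial A-d_a,\qquad\partial(A-x_{i'})=\partial A-d_b.
\]
These two sets have the same type, and the ranks of $d_a$ and $d_b$ in $\partial A$ differ by at least $b-a$. The induction hypothesis gives $b-a\le\nu-1$, so $i'-i\le\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lll}]
Draw $\omega(Q)$ from $\pi_Q$, independently for the different types of $(s-1)$-sets. Fix $A$ and one of its lists. Group the centered indicators $\mathbf 1\{\omega(A-x_i)\in\Omega_i\}-q_i$ according to the type of $A-x_i$. By Lemma~\ref{lem:types}, each group has at most $w=\nu+1$ terms. The group sums are independent and bounded by $w$ in absolute value. By the Cauchy--Schwarz inequality, their total variance is at most $wV$.

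Let $\ell=5\nu\log(2n)$, so that $w\ell\le\Lambda$. By Bernstein's inequality, the absolute value of the total exceeds $\sqrt{2wV\ell}+\frac23w\ell$ with probability at most $2e^{-\ell}$. The event that some list of $A$ violates the conclusion thus has probability at most $2n^2e^{-\ell}$.

This event depends on $A$ only through its type, so we have one bad event for each type of $s$-set. Each involves at most $n$ draws, and each draw is involved in at most $(2n)^{2\nu}$ bad events. Each bad event is therefore mutually independent of all but at most $n(2n)^{2\nu}-1$ others.

The Lov\'asz local lemma \citep[Corollary~5.1.2]{as} states that events of probability at most $p$, each mutually independent of all but at most $d$ others, can all be avoided if $ep(d+1)\le1$. In our case,
\[
ep(d+1)\le2en^3(2n)^{2\nu}e^{-\ell}\le(2n)^{3-3\nu}\le1.\qedhere
\]
\end{proof}

\end{document}
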